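# Spectral Clipping Beyond Scalar Thresholds: Optimal Dimension-Free Rates under Matrix Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clipping caps the singular values of a stochastic gradient at a scalar threshold. Yukhimchuk, Kolar, Takáč and Choudhury showed that it attains the optimal convergence exponent on smooth non-convex problems when the Frobenius norm of the noise has a bounded $\alpha$-th moment, $\alpha\in(1,2]$. For $m\times n$ parameters, however, their complexity bound is $d=\min\{m,n\}$ times larger than that of norm clipping. We replace the scalar threshold by a matrix that is computed from the gradients themselves. The resulting method finds an $\varepsilon$-stationary point with $O\big(L\Delta\varepsilon^{-2}(1+(\sigma_\star/\varepsilon)^{\alpha/(\alpha-1)})\big)$ stochastic gradients, which is minimax optimal. Here $\sigma_\star$ is a matrix moment that never exceeds the Frobenius noise level and can be $d^{1/\alpha-1/2}$ times smaller. Every method that takes linear combinations of gradients, including norm clipping and normalization, needs $d^{2/\alpha-1}$ times more samples in the worst case. For scalar thresholds, we reduce the factor $d$ to $d^{1-\alpha/2}$ and prove that this is tight.

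## 1 Introduction

Gradient noise in deep learning is often heavy-tailed, and clipping is the usual remedy. When the parameter is a matrix, an outlier may affect only a few singular directions of the gradient. Rescaling the whole gradient then discards the information in all other directions. Spectral clipping [1, 6] avoids this by shrinking only the large singular values.

The heavy-tailed theory does not yet reflect this advantage: the guarantee of [1] is weaker than the known guarantees for norm clipping. We identify two reasons. A Frobenius moment cannot detect whether outliers are spread over many directions, and a single threshold cannot suit both low-rank and full-rank outliers. Addressing both gives a method that provably outperforms all forms of norm clipping.

### 1.1 Background and Related Works

We minimize an $L$-smooth function $f:\mathbb R^{m\times n}\to\mathbb R$ with $f(X_0)-\inf f\le\Delta$, using stochastic gradients $G=\nabla f(X)+N$. Throughout, $d=\min\{m,n\}$, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_q$ is the Schatten $q$-norm. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$. Put
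$$\phi_r(t)=\min\{t^2,rt\},\qquad \mathcal K(\sigma)=\frac{L\Delta}{\varepsilon^2}\Big(\frac{\sigma}{\varepsilon}\Big)^{\frac{\alpha}{\alpha-1}} .$$

For an SVD $G=\sum_i s_iu_iv_i^\top$, let $\mathcal C_\tau(G)=\sum_i\min\{s_i,\tau\}u_iv_i^\top$. Yukhimchuk et al. [1] study the iteration
$$X_{k+1}=X_k-\eta\,\mathcal C_\tau(G_k).\tag{1}$$
Their main result [1, Theorem 3.4] assumes $\mathbb E\|N\|^\alpha\le\sigma_F^\alpha$, $\eta\le1/(4dL)$ and $\tau\ge\max\{2,8\sigma_F\}$. It states that
$$\min_{k<K}\mathbb E\,\phi_1(\|\nabla f(X_k)\|)\le\frac{4\Delta}{\eta K}+32\tau^{2-2\alpha}\sigma_F^{2\alpha}+8\eta dL\tau^{2-\alpha}\sigma_F^\alpha.\tag{2}$$
With the best $\eta$ and $\tau$, the right side reaches $\varepsilon^2$ after order $d\,\mathcal K(\sigma_F)$ steps.

Norm clipping and normalization need only order $\mathcal K(\sigma_F)$ samples [2, 3, 4]. This is optimal among bounds that see the noise only through $\sigma_F$ [2, 3, 5], so a further improvement requires a finer measure of the noise. Jiang, Semenov and Stich [6] show an advantage of spectral clipping over norm clipping in a specific model. It has bounded gradients, and its noise is a low-rank spike of fixed size with nearly isotropic directions. Appendix A discusses other work and the ideas that we borrow.

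### 1.2 Main Contributions

- **Matrix thresholds.** We extend $\mathcal C_\tau$ to positive semidefinite thresholds, and give a threshold rule that uses neither $\alpha$ nor the noise level (Section 2).
- **Optimal dimension-free convergence.** The new method needs $O(\mathcal K(\sigma_\star))$ samples, where $\sigma_\star\le\sigma_F$. It also controls $\|\nabla f\|^2$ itself in place of $\phi_1(\|\nabla f\|)$ (Theorem 3.4).
- **Exact dimension dependence of scalar thresholds.** For iteration (1), the correct factor is $d^{1-\alpha/2}$ (Theorems 3.5 and 4.1).
- **Separation from norm clipping.** The best method whose iterates lie in the span of the observed gradients is slower than ours by a factor $\Theta(d^{2/\alpha-1})$ (Theorem 4.2 and Proposition 4.3).

The table lists the worst-case number of stochastic gradients needed for $\mathbb E\phi_1(\|\nabla f\|)\le\varepsilon^2$ at a uniformly random iterate, for small $\varepsilon$. Entries are multiples of $\mathcal K(\sigma)$.

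| Method and analysis | Class $\sigma_F\le\sigma$ | Larger class $\sigma_\star\le\sigma$ |
|---|---|---|
| Iteration (1), bound of [1] | $O(d)$ | $O(d^{\alpha/(2\alpha-2)})$, via (4) |
| Norm clipping or normalization [2, 3, 4] | $O(1)$ | $O(d^{(2-\alpha)/(2\alpha-2)})$, via (4) |
| Best gradient-span method, this work | $\Theta(1)$, known | $\Theta(d^{2/\alpha-1})$ |
| Iteration (1), this work | $\Theta(d^{1-\alpha/2})$ | $\Theta(d^{1-\alpha/2})$ |
| **Algorithm 1, this work** | $\Theta(1)$ | $\Theta(1)$ |

## 2 Spectral Clipping beyond Scalar Thresholds

We first define the noise measure, then introduce the method, and finally relate it to (1).

### 2.1 Matrix Moments of Gradient Noise

The usual noise level takes a norm first and an expectation second. We reverse the order. For $q\ge1$, define
$$\sigma_q^\alpha=\sup_X\max\Big\{\big\|\mathbb E(NN^\top)^{\alpha/2}\big\|_q,\ \big\|\mathbb E(N^\top N)^{\alpha/2}\big\|_q\Big\},\qquad \sigma_\star=\sigma_{2/\alpha},\tag{3}$$
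where $N$ is the noise at $X$. With $\sigma_F^\alpha=\sup_X\mathbb E\|N\|^\alpha$, we have
$$\sigma_2\le\sigma_\star\le\sigma_F\le\sigma_1\le d^{1/\alpha-1/2}\sigma_\star.\tag{4}$$
The first inequality is the monotonicity of Schatten norms. The second is Jensen's inequality, since $\|(NN^\top)^{\alpha/2}\|_{2/\alpha}=\|N\|^\alpha$. For the third, both matrices in (3) have trace $\mathbb E\|N\|_\alpha^\alpha\ge\mathbb E\|N\|^\alpha$. The fourth is Hölder's inequality for whichever of the two matrices has size $d\times d$.

For $\alpha=2$ we have $\sigma_\star=\sigma_F$. For $\alpha<2$ the gap can be large. Consider rank-one outliers $N=\zeta uv^\top$, where $\zeta,u,v$ are independent and $u,v$ are uniform unit vectors. Then $\sigma_\star=d^{1/2-1/\alpha}\sigma_F$.

### 2.2 Spectral Clipping with a Matrix Threshold

Write $A_+$ for the positive part of a symmetric matrix $A$. We lift $G=\sum_is_iu_iv_i^\top$ to a positive semidefinite matrix of size $m+n$:
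$$\mathcal P(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}_+=\frac12\sum_is_i\begin{pmatrix}u_i\\v_i\end{pmatrix}\begin{pmatrix}u_i\\v_i\end{pmatrix}^{\!\top}.$$
Let $\mathcal Q(A)=2A_{12}$ be twice the upper right $m\times n$ block of $A$, so that $\mathcal Q(\mathcal P(G))=G$. For a threshold $M\succeq0$, define
$$\mathcal C_M(G)=G-\mathcal Q\big((\mathcal P(G)-M)_+\big).\tag{5}$$
This removes the part of the lifted gradient that exceeds $M$. Our threshold rule then adds the removed part to $M$.

> **Algorithm 1: SGD with matrix-threshold spectral clipping**
>
> Input: $X_0$, step size $\eta$, batch size $w$. For $t=0,\dots,T-1$:
>
> 1. Set $M_0=0$.
> 2. For $j=1,\dots,w$, draw a stochastic gradient $G_j$ at $X_t$ and set $M_j=M_{j-1}+(\mathcal P(G_j)-M_{j-1})_+$.
> 3. Set $\widehat G=\frac1w\sum_{j=1}^w\mathcal C_{M_{j-1}}(G_j)$ and $X_{t+1}=X_t-\eta\widehat G$.

The matrix $M_j$ acts as a running maximum, since $M_j\succeq\mathcal P(G_i)$ for all $i\le j$. The removed parts telescope:
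$$w\widehat G=\sum_{j=1}^wG_j-\mathcal Q(M_w).\tag{6}$$

### 2.3 Scalar Thresholds as a Special Case

Take $M=\tau I$. Then $(\mathcal P(G)-M)_+$ is $\mathcal P(G)$ with each $s_i$ replaced by $(s_i-\tau)_+$. Hence $\mathcal C_{\tau I}=\mathcal C_\tau$, the operator of [1].

## 3 Convergence Guarantees

We keep the smoothness assumption of [1] and measure the noise by (3).

**Assumption 3.1.** For all $X,Y$, we have $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac L2\|Y-X\|^2$. Moreover, $f(X_0)-\inf f\le\Delta$.

**Assumption 3.2.** A call at $X$ returns $\nabla f(X)+N$. Given the past, the law of $N$ depends only on $X$ and has mean zero. For some $\alpha\in(1,2]$, $\sigma_\star$ is finite.

The moment matrices in (3) are unknown and may vary arbitrarily with $X$. We assume no symmetry, isotropy or rank condition. In all upper bounds below, noise levels may be replaced by upper estimates.

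The first result bounds the bias and the variance of the clipped average together.

**Theorem 3.3.** *Under Assumption 3.2, the estimate $\widehat G$ computed at a point $X$ satisfies, for every $w\ge1$,*
$$\mathbb E\|\widehat G-\nabla f(X)\|^2\le32\,\sigma_\star^2\,w^{\frac2\alpha-2}+\frac4w\|\nabla f(X)\|^2 .$$

The proof splits each lifted noise matrix into a square-integrable part and an outlier $R_j\succeq0$. A deterministic inequality shows that $M_w$ is close to $\sum_jR_j$ unless different outliers overlap. Thus (6) subtracts many outliers at once when they point in different directions. Their expected overlap is $\|\mathbb ER_j\|^2$, a norm of an expectation, and this is why $\sigma_\star$ appears in place of $\sigma_F$.

**Theorem 3.4 (main result).** *Under Assumptions 3.1 and 3.2, Algorithm 1 with $\eta\le1/L$ and $w\ge8$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|^2\le\frac{4\Delta}{\eta T}+64\,\sigma_\star^2\,w^{\frac2\alpha-2}.\tag{7}$$
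*For $\varepsilon^2\le2L\Delta$, choose $\eta=1/L$, $T=\lceil8L\Delta/\varepsilon^2\rceil$ and $w=\max\{8,\lceil(12\sigma_\star/\varepsilon)^{\alpha/(\alpha-1)}\rceil\}$. Then (7) is at most $\varepsilon^2$, and the total number of stochastic gradients is*
$$K=wT=O\big(L\Delta\varepsilon^{-2}+\mathcal K(\sigma_\star)\big).$$

Larger $\varepsilon$ needs no work, because $\|\nabla f(X_0)\|^2\le2L\Delta$. In terms of the sample budget $K$, the rate is
$$O\Big(\frac{L\Delta}K+\sigma_\star^{\frac{2\alpha}{3\alpha-2}}\Big(\frac{L\Delta}K\Big)^{\frac{2\alpha-2}{3\alpha-2}}\Big).$$
Compared with (2), the dimension has disappeared from the rate and from the step size, the noise level is smaller, and the stationarity measure is stronger. For the rank-one outliers of Section 2.1 with $\alpha=4/3$, the complexity bound is $d^2$ times smaller than that of [1]. It is $d$ times smaller than $\mathcal K(\sigma_F)$.

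**Optimality.** We use the case $m=1$ of [5, Theorem 3.1]. It concerns $L$-smooth functions on $\mathbb R^n$ with gap $\Delta$ and $\sigma_F\le\sigma$, for $\varepsilon\le c_\alpha\min\{\sqrt{L\Delta},\sigma\}$ and $n$ large enough. It states that every randomized algorithm with access only to stochastic gradients needs $\Omega(\mathcal K(\sigma))$ calls to reach $\mathbb E\|\nabla f\|\le\varepsilon$. Placed in one row of a matrix, these instances have $\sigma_\star\le\sigma$ by (4). Theorem 3.4 is therefore minimax optimal.

The same lift also improves (2) for the unmodified single-sample iteration.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, iteration (1) with $\eta\le1/(2L)$ and $\tau\ge8\sigma_2$ satisfies*
$$\frac1K\sum_{k<K}\mathbb E\,\phi_\tau(\|\nabla f(X_k)\|)\le\frac{8\Delta}{\eta K}+32\tau^{2-2\alpha}\sigma_2^{2\alpha}+8\eta L\tau^{2-\alpha}\sigma_1^\alpha.\tag{8}$$
*For $\varepsilon\le\sigma_2$ and suitable $\eta,\tau$, the right side is at most $\varepsilon^2$ once $K\ge C_\alpha(\sigma_1/\sigma_2)^\alpha\mathcal K(\sigma_2)$. This number is $O(d^{1-\alpha/2}\mathcal K(\sigma_\star))$.*

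The proofs are in Appendix C.

## 4 Limits of Scalar Clipping Strategies

The dimension factor in Theorem 3.5 cannot be removed by tuning, even under the assumptions and the convergence criterion of [1].

**Theorem 4.1.** *Let $0<\varepsilon\le\min\{\sigma/16,\sqrt{L\Delta}/2,1/(4\sqrt d)\}$. For every $\eta>0$ and $\tau\in(0,\infty]$, there is an instance on $\mathbb R^{m\times n}$ that satisfies Assumptions 3.1 and 3.2 with $\sigma_F\le\sigma$, and on which (1) obeys*
$$\mathbb E\,\phi_1(\|\nabla f(X_k)\|)\ge\varepsilon^2/2\qquad\text{for all }k\le\tfrac1{128}\,d^{1-\alpha/2}\,\mathcal K(\sigma/8).$$

Next we show that no sharper analysis of norm clipping can match Theorem 3.4. A *gradient-span method* starts at $X_0=0$ and queries only points in the linear span of the stochastic gradients it has received. The coefficients are arbitrary, and the output counts as a query. This class contains SGD with any combination of batching, momentum, normalization and norm clipping, with any adaptive step sizes and thresholds.

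**Theorem 4.2.** *Let $d\ge2$, $0<\varepsilon\le\sigma/120$ and $T=\lfloor L\Delta/(2100\varepsilon^2)\rfloor\ge1$. There is an instance on $\mathbb R^{d\times dT}$ that satisfies Assumptions 3.1 and 3.2 with $\sigma_q^\alpha\le d^{1/q-\alpha/2}\sigma^\alpha$ for all $q\ge1$, and in particular $\sigma_\star\le\sigma$. On this instance, with probability at least $1/2$, any gradient-span method has $\|\nabla f\|\ge\varepsilon$ at each of its first $K$ queries whenever*
$$K\le\frac{T\,d^{2/\alpha-1}}{256}\Big(\frac{\sigma}{120\varepsilon}\Big)^{\frac\alpha{\alpha-1}}=\Theta\big(d^{2/\alpha-1}\mathcal K(\sigma)\big).$$

Algorithm 1 solves this instance with $O(\mathcal K(\sigma))$ samples. For small $\varepsilon$ so does iteration (1), as one sees by inserting the bounds on $\sigma_1$ and $\sigma_2$ into Theorem 3.5. The factor $d^{2/\alpha-1}$ is exact.

**Proposition 4.3.** *Let Assumptions 3.1 and 3.2 hold, and let $\varepsilon\le\sigma_\star$. With suitable $\eta$ and $\tau$, norm-clipped SGD satisfies $\frac1K\sum_{k<K}\mathbb E\phi_{\tau/2}(\|\nabla f(X_k)\|)\le\varepsilon^2$ once $K\ge C_\alpha d^{2/\alpha-1}\mathcal K(\sigma_\star)$.*

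The proposition is proved in Appendix C, and the two lower bounds in Appendix D.

## 5 Implementation of Matrix Thresholds

By (6), Algorithm 1 stores only a running sum and one symmetric matrix of size $m+n$. Each sample costs an SVD and a symmetric eigendecomposition. If $G_j$ has rank $r$, the threshold update has rank at most $r$, because $\mathcal P(G_j)-M_{j-1}\preceq\mathcal P(G_j)$. For a network, one can keep a threshold for each layer. Summing Theorem 3.3 over layers gives (7) with $\sigma_\star^2$ replaced by the sum of its layer-wise values.

Our upper bounds hold in expectation, assume exact decompositions, and count stochastic gradients rather than arithmetic operations. Unlike (1), Algorithm 1 moves once per batch, and the optimal batch size depends on $\sigma_\star$ and $\alpha$. We report no experiments.

# Supplementary Material

## A Further Related Works

**Refined noise measures.** For diagonal noise, $\sigma_\star$ is the Euclidean norm of the vector of coordinate-wise $L^\alpha$ norms. A quantity of this form governs coordinate-wise clipping with tuned thresholds in the strongly convex analysis of [2], and (3) is a basis-free extension of it. Liu [8] refines norm clipping on convex problems through directional moments. We use that way of bounding the bias in Proposition 4.3.

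**Robust estimation.** Truncating the spectrum of the symmetric dilation is due to Minsker [7]. That work uses scalar thresholds, and measures both the error and the matrix $\alpha$-moment in operator norm. When $m=n=1$, formula (6) discards the largest positive and the most negative sample, which is a classical lightly trimmed sum [16]. Lemma C.2 resembles the trace inequality of [17], and its proof uses spectrally truncated eigenvectors as in [18].

**Matrix optimizers.** The analyses of Muon in [5, 12, 13, 14] measure stationarity in the nuclear norm under non-Euclidean smoothness. In our results, smoothness and stationarity are both Euclidean, so the gain comes from the noise alone. CAST [15] applies spectral clipping after row and column standardization, with a threshold based on past spectral norms.

**Lower bounds.** Theorem 4.2 builds on the chain functions of [9] and the Bernoulli oracles of [2, 10]. We add a rank-one spike to every informative sample, and a progress variable that penalizes these spikes. The bias caused by small thresholds, which is one case of Theorem 4.1, was studied in [11].

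## B Technical Lemmas

**Lemma B.1.**

- **(a)** *If $A,B$ are symmetric and $g$ is $c$-Lipschitz on an interval containing their spectra, then $\|g(A)-g(B)\|\le c\|A-B\|$.*
- **(b)** *$\|\mathcal P(G)-\mathcal P(G')\|\le\|G-G'\|$.*
- **(c)** *$\|\mathcal Q(A)\|\le\sqrt2\|A\|$ for symmetric $A$, and $\|\mathcal Q(A)\|\le\|A\|$ for $A\succeq0$.*
- **(d)** *$\|\mathbb E\,\mathcal P(N)^\alpha\|_q\le\sigma_q^\alpha$ for all $q\ge1$.*

*Proof.* (a) Let $(a_i,x_i)$ and $(b_j,y_j)$ be the eigenpairs of $A$ and $B$. Then $\|g(A)-g(B)\|^2=\sum_{i,j}(g(a_i)-g(b_j))^2\langle x_i,y_j\rangle^2$. Compare this with the same formula for the identity function.

(b) Let $H=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$ and define $H'$ likewise. Then $\mathcal P(G)=\frac12(H+|H|)$, and $|H|$ is block diagonal. By orthogonality of the blocks and (a),
$$\|\mathcal P(G)-\mathcal P(G')\|^2=\tfrac14\|H-H'\|^2+\tfrac14\big\||H|-|H'|\big\|^2\le\tfrac12\|H-H'\|^2=\|G-G'\|^2.$$

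(c) The first claim follows from $\|A\|^2\ge2\|A_{12}\|^2$. If $A\succeq0$ and $\Gamma=\operatorname{diag}(I_m,-I_n)$, then $0\le\langle A,\Gamma A\Gamma\rangle=\|A\|^2-4\|A_{12}\|^2$.

(d) Write $A=\mathbb E\mathcal P(N)^\alpha=C^\top C$ with $C=[C_1\ C_2]$. Then $\|A\|_q=\|C_1C_1^\top+C_2C_2^\top\|_q\le\|A_{11}\|_q+\|A_{22}\|_q$. The two diagonal blocks are $\frac12\mathbb E(NN^\top)^{\alpha/2}$ and $\frac12\mathbb E(N^\top N)^{\alpha/2}$. ∎

## C Convergence Analysis

We begin with the deterministic inequality for the running maximum.

**Lemma C.1.** *Let $A_1,\dots,A_w$ be symmetric, $M_0=0$ and $M_j=M_{j-1}+(A_j-M_{j-1})_+$. For all $R_1,\dots,R_w\succeq0$,*
$$\Big\|M_w-\sum_jR_j\Big\|^2\le\sum_j\|A_j-R_j\|^2+\sum_{i\ne j}\langle R_i,R_j\rangle.$$

*Proof.* Let $E_j=(A_j-M_{j-1})_+$ and $F_j=M_j-A_j=(M_{j-1}-A_j)_+$. Both are positive semidefinite, and $\langle E_j,F_j\rangle=0$. Put $S_j=\sum_{i\le j}R_i$ and $D_j=M_j-S_j$. Then
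$$D_j-D_{j-1}=E_j-R_j,\qquad D_j=F_j+(A_j-R_j)-S_{j-1}.$$
Inner products of positive semidefinite matrices are nonnegative. Hence $\langle F_j,E_j-R_j\rangle\le0$ and $-\langle S_{j-1},E_j-R_j\rangle\le\langle S_{j-1},R_j\rangle$. It follows that
$$\begin{aligned}\|D_j\|^2-\|D_{j-1}\|^2&=2\langle D_j,E_j-R_j\rangle-\|E_j-R_j\|^2\\&\le2\langle A_j-R_j,E_j-R_j\rangle-\|E_j-R_j\|^2+2\langle S_{j-1},R_j\rangle\\&\le\|A_j-R_j\|^2+2\langle S_{j-1},R_j\rangle.\end{aligned}$$
Sum over $j$ and use $D_0=0$. ∎

The next inequality does not require its two matrices to commute. We use the convention $\Lambda^0=I$.

**Lemma C.2.** *Let $B,\Lambda\succeq0$ and $R=(B-\Lambda)_+$. For $\alpha\in(1,2]$,*
$$\|B-R\|^2+2\langle\Lambda,R\rangle\le2\operatorname{tr}(B^\alpha\Lambda^{2-\alpha}).$$

*Proof.* The matrix $R$ is the projection of $B-\Lambda$ onto the positive semidefinite cone. It therefore minimizes $\|B-R'\|^2+2\langle\Lambda,R'\rangle$ over $R'\succeq0$, and it suffices to exhibit one good $R'$.

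Write $B=\sum_ib_ix_ix_i^\top$ in an orthonormal eigenbasis. Let $\Pi_i$ be the spectral projector of $\Lambda$ for the interval $[0,b_i)$. Set $y_i=\Pi_ix_i$ and $R'=\sum_ib_iy_iy_i^\top$. Then
$$\|B-R'\|^2=\sum_{i,j}b_ib_j\big[\langle x_i,x_j\rangle^2-\langle x_i,y_j\rangle^2-\langle x_j,y_i\rangle^2+\langle y_i,y_j\rangle^2\big].$$
If $b_j\le b_i$, then $\Pi_i\Pi_j=\Pi_j$, so $\langle y_i,y_j\rangle=\langle x_i,y_j\rangle$. By symmetry in $i$ and $j$, every bracket with $i\ne j$ is therefore nonpositive. The bracket with $i=j$ equals $1-\|y_i\|^4\le2(1-\|y_i\|^2)$.

Let $(\lambda_a,z_a)$ be the eigenpairs of $\Lambda$, and put $c_{ia}=\langle x_i,z_a\rangle^2$. We obtain
$$\|B-R'\|^2+2\langle\Lambda,R'\rangle\le2\sum_{i,a}c_{ia}\big(b_i^2\mathbf 1\{\lambda_a\ge b_i\}+b_i\lambda_a\mathbf 1\{\lambda_a<b_i\}\big).$$
The term in parentheses is $b_i\min\{b_i,\lambda_a\}\le b_i^\alpha\lambda_a^{2-\alpha}$. Finally, $\sum_{i,a}c_{ia}b_i^\alpha\lambda_a^{2-\alpha}=\operatorname{tr}(B^\alpha\Lambda^{2-\alpha})$. ∎

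We now choose an ideal threshold. It is used only in the analysis.

**Lemma C.3.** *Let $B\succeq0$ be random with $\|\mathbb EB^\alpha\|_{2/\alpha}\le\sigma^\alpha$, and let $w\ge1$. There is a deterministic $\Lambda\succeq0$ such that $R=(B-\Lambda)_+$ satisfies*
$$V:=w\,\mathbb E\|B-R\|^2+w^2\|\mathbb ER\|^2\le2\sigma^2w^{2/\alpha}.$$

*Proof.* Since $\|B\|^\alpha\le\operatorname{tr}B^\alpha$, the mean $\mathbb E\|B\|$ is finite. By Lemma B.1(a), the map $\Lambda\mapsto w\,\mathbb E(B-\Lambda)_+$ is continuous. For $\Lambda\succeq0$, the same lemma gives $\|(B-\Lambda)_+\|=\|(B-\Lambda)_+-(-\Lambda)_+\|\le\|B\|$. So the map sends the compact convex set $\{\Lambda\succeq0:\|\Lambda\|\le w\mathbb E\|B\|\}$ into itself. Brouwer's theorem gives a fixed point $\Lambda=w\,\mathbb ER$.

Take expectations in Lemma C.2 and apply Hölder's inequality for Schatten norms:
$$\mathbb E\|B-R\|^2+\frac2w\|\Lambda\|^2\le2\operatorname{tr}\big((\mathbb EB^\alpha)\Lambda^{2-\alpha}\big)\le2\sigma^\alpha\|\Lambda\|^{2-\alpha}.$$
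Dropping the first term shows that $\|\Lambda\|\le\sigma w^{1/\alpha}$. Insert this on the right, multiply by $w$, and use $\|\Lambda\|=w\|\mathbb ER\|$. ∎

### C.1 Proof of Theorem 3.3

Let $\mu=\nabla f(X)$, $G_j=\mu+N_j$, $A_j=\mathcal P(G_j)$ and $B_j=\mathcal P(N_j)$. By Lemma B.1(d), Lemma C.3 applies with $\sigma=\sigma_\star$. Put $R_j=(B_j-\Lambda)_+$. The triples $(A_j,B_j,R_j)$ are i.i.d. Since $N_j=\mathcal Q(B_j)$, identity (6) gives
$$w(\widehat G-\mu)=\sum_j\mathcal Q(B_j-R_j)-\mathcal Q\Big(M_w-\sum_jR_j\Big).\tag{9}$$

The summands $\mathcal Q(B_j-R_j)$ are i.i.d. with mean $-\mathcal Q(\mathbb ER_1)$, because $\mathbb EN_j=0$. By Lemma B.1(c),
$$\mathbb E\Big\|\sum_j\mathcal Q(B_j-R_j)\Big\|^2\le2w\,\mathbb E\|B_1-R_1\|^2+2w^2\|\mathbb ER_1\|^2=2V.$$

For $i\ne j$, independence gives $\mathbb E\langle R_i,R_j\rangle=\|\mathbb ER_1\|^2$. Lemma B.1(b) gives $\|A_j-B_j\|\le\|\mu\|$. Lemma C.1 and Minkowski's inequality now yield
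$$\mathbb E\Big\|M_w-\sum_jR_j\Big\|^2\le w\,\mathbb E\big(\|B_1-R_1\|+\|\mu\|\big)^2+w^2\|\mathbb ER_1\|^2\le\big(\sqrt V+\sqrt w\|\mu\|\big)^2.$$

Combine the two bounds in (9), using Lemma B.1(c) for the last term:
$$w\big(\mathbb E\|\widehat G-\mu\|^2\big)^{1/2}\le2\sqrt{2V}+\sqrt{2w}\|\mu\|\le4\sigma_\star w^{1/\alpha}+\sqrt{2w}\|\mu\|.$$
Divide by $w$, square, and use $(a+b)^2\le2a^2+2b^2$. ∎

### C.2 Proof of Theorem 3.4

Let $\mu=\nabla f(X_t)$. By Assumption 3.1 and $\eta L\le1$,
$$f(X_{t+1})\le f(X_t)-\eta\langle\mu,\widehat G\rangle+\frac\eta2\|\widehat G\|^2=f(X_t)-\frac\eta2\|\mu\|^2+\frac\eta2\|\widehat G-\mu\|^2.$$
Theorem 3.3 with $w\ge8$ gives
$$\mathbb E[f(X_{t+1})\mid X_t]\le f(X_t)-\frac\eta4\|\mu\|^2+16\eta\sigma_\star^2w^{2/\alpha-2}.$$
Taking expectations and summing over $t<T$ proves (7). With the stated parameters, each term of (7) is at most $\varepsilon^2/2$. ∎

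### C.3 Proof of Theorem 3.5

Spectral clipping and norm clipping are Euclidean projections, onto an operator-norm ball and a Frobenius ball respectively. The following lemma covers both.

**Lemma C.4.** *Let $\mathcal C$ be the projection onto a closed convex set $\mathcal S\ni0$, and let $h(G)=\|G\|^2-\|G-\mathcal C(G)\|^2$. Suppose that the noise $N$ at every point satisfies $\mathbb Eh(N)\le v$ and*
$$\|\mathbb E\,\mathcal C(\mu+N)-\mu\|\le\tfrac12\|\mu\|+\beta\quad\text{for every fixed matrix }\mu\text{ with }\|\mu\|\le r,$$
*where $\beta\le r/4$. Under Assumption 3.1, the iteration $X_{k+1}=X_k-\eta\,\mathcal C(G_k)$ with $\eta\le1/(2L)$ satisfies*
$$\frac1K\sum_{k<K}\mathbb E\phi_r(\|\nabla f(X_k)\|)\le\frac{8\Delta}{\eta K}+8\beta^2+4\eta Lv.$$

*Proof.* Condition on $X_k$, and write $\mu=\nabla f(X_k)$ and $C=\mathcal C(\mu+N)$. We have $h(G)=\max_{Y\in\mathcal S}(2\langle G,Y\rangle-\|Y\|^2)$. Since $0\in\mathcal S$, we also have $\langle\mu+N-C,C\rangle\ge0$. Hence
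$$\|C\|^2\le2\langle\mu+N,C\rangle-\|C\|^2\le2\langle\mu,C\rangle+h(N).$$
Smoothness then gives
$$\mathbb Ef(X_{k+1})\le f(X_k)-\eta(1-\eta L)\langle\mu,\mathbb EC\rangle+\tfrac12\eta^2Lv.$$

If $\|\mu\|\le r$, then $\langle\mu,\mathbb EC\rangle\ge\frac12\|\mu\|^2-\beta\|\mu\|\ge\frac14\|\mu\|^2-\beta^2$. Otherwise put $\mu'=r\mu/\|\mu\|$. Projections are monotone maps, and $\mu-\mu'$ is a positive multiple of $\mu$. Thus
$$\langle\mu,\mathbb EC\rangle\ge\langle\mu,\mathbb E\,\mathcal C(\mu'+N)\rangle\ge\|\mu\|(r/2-\beta)\ge r\|\mu\|/4.$$
In both cases $\mathbb Ef(X_{k+1})\le f(X_k)-\frac\eta8\phi_r(\|\mu\|)+\eta\beta^2+\frac12\eta^2Lv$. Take total expectations and sum over $k$. ∎

Now take $\mathcal C=\mathcal C_\tau$. In terms of the singular values $s_i$ of $N$,
$$h(N)=\sum_i\big(s_i^2-(s_i-\tau)_+^2\big)\le2\sum_is_i\min\{s_i,\tau\}\le2\tau^{2-\alpha}\sum_is_i^\alpha.$$
So we may take $v=2\tau^{2-\alpha}\sigma_1^\alpha$.

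For the bias, let $A=\mathcal P(\mu+N)$ and $B=\mathcal P(N)$. By Section 2.3 and Lemma B.1(c),
$$\|\mathbb E\,\mathcal C_\tau(\mu+N)-\mu\|\le\|\mathbb E(A-\tau I)_+\|=\max_{W\succeq0,\ \|W\|\le1}\mathbb E\langle W,(A-\tau I)_+\rangle.$$
On $[0,\infty)$, the function $g(s)=\min\{s/(2\sqrt\tau),\sqrt s\}$ is $1/(2\sqrt\tau)$-Lipschitz and satisfies $(s-\tau)_+\le g(s)^2\le\tau^{1-\alpha}s^\alpha$. Using $W\preceq I$ and Lemma B.1(a,b),
$$\langle W,(A-\tau I)_+\rangle\le\|W^{1/2}g(A)\|^2\le2\|W^{1/2}g(B)\|^2+2\|g(A)-g(B)\|^2\le2\tau^{1-\alpha}\langle W,B^\alpha\rangle+\frac{\|\mu\|^2}{2\tau}.$$
By Lemma B.1(d), the bias condition holds with $r=\tau$ and $\beta=2\tau^{1-\alpha}\sigma_2^\alpha$. Since $\tau\ge8\sigma_2$, we have $\beta\le\tau/4$. Lemma C.4 proves (8).

For the complexity, take $\tau=\sigma_2(10\sigma_2/\varepsilon)^{1/(\alpha-1)}$ and $\eta=\varepsilon^2/(24L\tau^{2-\alpha}\sigma_1^\alpha)$. These are admissible when $\varepsilon\le\sigma_2$. Each term of (8) is at most $\varepsilon^2/3$ once
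$$K\ge24\Delta/(\eta\varepsilon^2)=C_\alpha(\sigma_1/\sigma_2)^\alpha\mathcal K(\sigma_2).$$
This expression is nondecreasing in $\sigma_2$, because $\alpha/(\alpha-1)\ge\alpha$. By (4), it is at most $C_\alpha d^{1-\alpha/2}\mathcal K(\sigma_\star)$. ∎

### C.4 Proof of Proposition 4.3

We first bound the directional moments of the noise. Let $\|W\|=1$, $B=\mathcal P(N)$ and $D=\left|\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)\right|$. Then $\|D\|=\sqrt2$ and $|\langle W,N\rangle|\le\langle D,B\rangle$. Expand $\langle D,B\rangle=\sum_{i,a}c_{ia}b_i\delta_a$ in eigenvalues and squared eigenvector overlaps, as in Lemma C.2. Hölder's inequality gives
$$\langle D,B\rangle^\alpha\le\Big(\sum_{i,a}c_{ia}\delta_a^2\Big)^{\alpha-1}\sum_{i,a}c_{ia}b_i^\alpha\delta_a^{2-\alpha}=\|D\|^{2\alpha-2}\operatorname{tr}(B^\alpha D^{2-\alpha}).$$
By Lemma B.1(d) and the Schatten Hölder inequality, $\mathbb E|\langle W,N\rangle|^\alpha\le(\sqrt2\sigma_\star)^\alpha$.

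Let $\mathcal C$ be norm clipping at $\tau=2\sigma_F(8\sigma_\star/\varepsilon)^{1/(\alpha-1)}\ge16\sigma_F$, and put $r=\tau/2$. For $\|\mu\|\le r$, the part removed from $\mu+N$ is $\theta\cdot(\mu+N)$ for a scalar $0\le\theta\le\mathbf 1\{\|N\|>r\}$. Markov's inequality gives $p:=\Pr(\|N\|>r)\le(\sigma_F/r)^\alpha\le1/2$. By Hölder's inequality, the bias is at most
$$p\|\mu\|+\sqrt2\sigma_\star p^{1-1/\alpha}\le\tfrac12\|\mu\|+\sqrt2\,\varepsilon/8.$$
Lemma C.4 applies with $\beta=\sqrt2\varepsilon/8$ and $v=2\tau^{2-\alpha}\sigma_F^\alpha$. With $\eta=\varepsilon^2/(12Lv)$, its bound is at most $\varepsilon^2$ once $K\ge288L\Delta v/\varepsilon^4=C_\alpha(\sigma_F/\sigma_\star)^2\mathcal K(\sigma_\star)$. Now use (4). ∎

## D Lower Bounds

### D.1 Proof of Theorem 4.1

Put $p=(8\varepsilon/\sigma)^{\alpha/(\alpha-1)}\le1/4$. Then $\varepsilon^\alpha p^{1-\alpha}=(\sigma/8)^\alpha$ and $\mathcal K(\sigma/8)=L\Delta/(p\varepsilon^2)$.

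Every instance has the form $f(X)=F(\langle U,X\rangle)$, with $X_0$ and the noise proportional to $U$. Iteration (1) then becomes scalar clipped SGD on $x=\langle U,X\rangle$. In Cases 1–3 we take $U=e_1e_1^\top$, so the scalar threshold is $\tau$. In Case 4 we take $U=d^{-1/2}\sum_{i\le d}e_ie_i^\top$, so it is $\sqrt d\,\tau$.

**Case 1: $s:=\eta\min\{\tau,\varepsilon\}\ge2\varepsilon/L$.** Use no noise, $x_0=s/2$, and
$$F'(x)=\operatorname{sign}(x)\big(\varepsilon-L\big||x|-s/2\big|\big)_+.$$
This derivative is $L$-Lipschitz, and the initial gap is $\varepsilon^2/(2L)$. The iterates alternate between $\pm s/2$, where $|F'|=\varepsilon$.

In the remaining cases we assume $\eta L\min\{\tau/\varepsilon,1\}<2$.

**Case 2: $\tau\le\varepsilon/(2p)$.** Let $F(x)=Lx^2/4$ and $x_0=2\varepsilon/L$, so the gap is $\varepsilon^2/L$. Write $g=|F'(x)|$ and use $\operatorname{sign}(0)=1$. The oracle draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns
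$$G=\operatorname{sign}(x)\,(g-4\varepsilon+4\varepsilon\xi/p).$$
It is unbiased, and its noise has $\alpha$-th moment at most $2(4\varepsilon)^\alpha p^{1-\alpha}\le\sigma^\alpha$.

Let $\lambda=\min\{1,\tau/(2\varepsilon)\}$. We claim that $\mathcal C_\tau(g-4\varepsilon)\le\lambda(g-2\varepsilon)$ for all $g\ge0$. If $\lambda=1$, both $g-4\varepsilon$ and $-\tau$ are at most $g-2\varepsilon$. If $\lambda<1$, consider the ranges $[0,2\varepsilon]$, $[2\varepsilon,4\varepsilon]$ and $[4\varepsilon,\infty)$. On them, the numbers $-\tau$, $0$ and $\tau$ respectively lie between the two sides.

We also have $p\tau\le(1-p)\lambda\varepsilon$. Therefore $\mathbb E[\operatorname{sign}(x)\mathcal C_\tau(G)]\le(1-p)\lambda(g-\varepsilon)$. Since $|x_{k+1}|\ge\operatorname{sign}(x_k)x_{k+1}$,
$$\mathbb Eg_{k+1}\ge(1-\gamma)\mathbb Eg_k+\gamma\varepsilon,\qquad\gamma=(1-p)\lambda\eta L/2\in(0,1).$$
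Thus $\mathbb Eg_k\ge\varepsilon$ for all $k$. The inequality $\phi_1(t)\ge\varepsilon t-\varepsilon^2/4$ gives $\mathbb E\phi_1(g_k)\ge\frac34\varepsilon^2$.

**Case 3: $\tau>\varepsilon/(2p)$ and $\eta L\le64p\,d^{\alpha/2-1}$.** Use no noise, $F'(x)=\min\{\varepsilon,Lx_+\}$ and $x_0=\Delta/\varepsilon$. The gap is at most $\Delta$. For $k\le\Delta/(2\eta\varepsilon^2)$, we have $x_k\ge\Delta/(2\varepsilon)\ge\varepsilon/L$, so $F'(x_k)=\varepsilon$. This range of $k$ contains the one in the theorem.

**Case 4: $\tau>\varepsilon/(2p)$ and $\eta L>64p\,d^{\alpha/2-1}$.** Let $F(x)=Lx^2/16$ and $g=F'(x)$. Start at $g_0=\varepsilon$, so the gap is $4\varepsilon^2/L\le\Delta$. Put
$$\gamma=\eta L/8\in(8p\,d^{\alpha/2-1},\,1/4),\qquad b=2\varepsilon d^{(\alpha-1)/2}\in[2\varepsilon,1/2].$$
If $|g|\le b$, the noise takes each of the values $\pm b/\gamma$ with probability $\gamma\varepsilon^2/b^2$, and is zero otherwise. If $|g|>b$, the noise is zero. Its $\alpha$-th moment is at most
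$$2\varepsilon^2\gamma^{1-\alpha}b^{\alpha-2}=\varepsilon^\alpha(2d^{\alpha/2-1}/\gamma)^{\alpha-1}\le\varepsilon^\alpha p^{1-\alpha}\le\sigma^\alpha.$$

Suppose $|g_k|\le2b$. Then $|g_k+N_k|\le2b/\gamma\le\sqrt d\,\varepsilon/(2p)<\sqrt d\,\tau$, so nothing is clipped. Hence $g_{k+1}=(1-\gamma)g_k-\gamma N_k$, which again has absolute value at most $2b$. By induction, $|g_k|\le2b\le1$ and $\phi_1(|g_k|)=g_k^2$ for all $k$. Using $\mathbf 1\{|g|\le b\}\ge1-g^2/b^2$,
$$\mathbb E[g_{k+1}^2\mid g_k]=(1-\gamma)^2g_k^2+2\gamma\varepsilon^2\mathbf 1\{|g_k|\le b\}\ge(1-3\gamma)g_k^2+2\gamma\varepsilon^2.$$
It follows that $\mathbb Eg_k^2\ge\frac23\varepsilon^2$ for all $k$. ∎

### D.2 Proof of Theorem 4.2

**Step 1: a chain function.** Define
$$\Phi(x)=\int_{-\infty}^x\min\{1,(2-|t|)_+\}\,dt,\qquad\Psi(x)=\tfrac13\Phi(8x-6),\qquad\chi(x)=\int_0^{(-x)_+}\min\{1,t\}\,dt.$$
Then $0\le\Phi\le3$. The function $\Psi$ vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For $x\in\mathbb R^T$, with the convention $x_0=1$, let
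$$F(x)=\sum_{t=1}^T\big[\chi(x_t)-\Psi(x_{t-1})\Phi(x_t)\big].$$
Its partial derivatives are
$$\partial_tF=\chi'(x_t)-\Psi(x_{t-1})\Phi'(x_t)-\Psi'(x_t)\Phi(x_{t+1}),$$
where the last term is absent for $t=T$. All three terms are nonpositive. We use three properties.

1. $F(0)-\inf F\le3T$ and $|\partial_tF|\le10$. Moreover, $\nabla F$ is $72$-Lipschitz, because $\partial_tF$ is $66$-Lipschitz in $x_t$ and $\frac83$-Lipschitz in each of $x_{t\pm1}$.
2. If $x_T<1$, then $\|\nabla F(x)\|\ge1$. Indeed, at the first $t$ with $x_t<1$ we have $-\partial_tF\ge-\chi'(x_t)+\Phi'(x_t)\ge1$.
3. If $x_{t-1}\le1/2$ and $x_t=0$, then $\partial_tF=0$.

**Step 2: the objective.** Let $U=I_d/\sqrt d$. For $Y\in\mathbb R^{d\times d}$, put
$$y(Y)=2\langle U,Y\rangle+1-\sqrt{1+\|Y\|^2},\qquad\nabla y(Y)=2U-\frac Y{\sqrt{1+\|Y\|^2}}.$$
Then $y(0)=0$, $1\le\|\nabla y\|\le3$, and $\nabla y$ is $1$-Lipschitz. Since $r/2+\sqrt3/2\le\sqrt{1+r^2}$,
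$$\langle U,Y\rangle\le\|Y\|/4\quad\Longrightarrow\quad y(Y)\le1-\sqrt3/2<1/2.\tag{10}$$
Split $LX/(700\varepsilon)$ into square blocks $Y^1,\dots,Y^T$. Set $x_t=y(Y^t)$ and $f(X)=\frac{700\varepsilon^2}LF(x)$. Block $t$ of $\nabla f$ is $\varepsilon\,\partial_tF\,\nabla y(Y^t)$. Since $3\cdot72\cdot3+10\le700$, the gradient is $L$-Lipschitz. The gap at $0$ is at most $2100T\varepsilon^2/L\le\Delta$. By property 2, $\|\nabla f(X)\|\ge\varepsilon$ whenever $x_T<1$.

**Step 3: the oracle.** Put $p=(120\varepsilon/\sigma)^{\alpha/(\alpha-1)}\le1$ and $J=d^{1/\alpha-1/2}$. Each call draws $\xi\sim\mathrm{Bernoulli}(p)$ and, independently, $Z=\pm e_ie_j^\top$ with a uniform sign and a uniform off-diagonal position. Let $t^*$ be the largest index with $\partial_{t^*}F\ne0$. If there is none, the noise is zero. Otherwise the noise is supported on block $t^*$, where it equals
$$2\varepsilon\,\partial_{t^*}F\cdot N_0,\qquad N_0=aU+bJZ,\qquad a=\xi/p-1,\quad b=\xi/p.$$
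It has mean zero. We have $N_0N_0^\top\preceq2(a^2I/d+b^2J^2e_ie_i^\top)$, and the right side is diagonal. The function $t^{\alpha/2}$ is operator monotone, and it is subadditive on scalars. Hence
$$(N_0N_0^\top)^{\alpha/2}\preceq2\big(|a|^\alpha d^{-\alpha/2}I+|b|^\alpha J^\alpha e_ie_i^\top\big).$$
Now $\mathbb E|a|^\alpha\le2p^{1-\alpha}$, $\mathbb E|b|^\alpha=p^{1-\alpha}$ and $J^\alpha\,\mathbb Ee_ie_i^\top=d^{-\alpha/2}I$. Therefore
$$\mathbb E(NN^\top)^{\alpha/2}\preceq6(20\varepsilon)^\alpha p^{1-\alpha}d^{-\alpha/2}I_d\preceq\sigma^\alpha d^{-\alpha/2}I_d.$$
The same bound holds for the only nonzero block of $\mathbb E(N^\top N)^{\alpha/2}$. This proves the claim about $\sigma_q$. Block $t^*$ of the response is
$$\varepsilon\,\partial_{t^*}F\,\Big[\frac{2\xi}p(U+JZ)-\frac{Y^{t^*}}{\sqrt{1+\|Y^{t^*}\|^2}}\Big].\tag{11}$$

**Step 4: progress is slow.** A call is a *hit* if $\xi=1$. Let $\ell=\lfloor J^2/16\rfloor$, and divide the calls into consecutive epochs. An epoch ends at its $(\ell+1)$-st hit, or earlier at a hit whose position repeats that of a previous hit in the same epoch. The epochs depend only on the i.i.d. draws $(\xi,Z)$.

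We prove the following by induction over calls. In epoch $t\le T$, the query and the response vanish on all blocks after $t$. Block $t$ of the query lies in the span of the matrices $U+JZ$ from the previous hits of that epoch. The same holds for the response, with the current call included if it is a hit.

Responses from earlier epochs vanish on blocks $t,\dots,T$, so the claim for the query follows from the span condition. Thus $Y^t=\sum_ic_i(U+JZ_i)$ with at most $\ell$ terms. The $Z_i$ are orthonormal and orthogonal to $U$. Hence
$$\langle U,Y^t\rangle=\sum_ic_i\le\sqrt\ell\,\|c\|\le\frac{\sqrt\ell}J\|Y^t\|\le\frac14\|Y^t\|.$$
By (10), $x_t<1/2$, and all later coordinates of $x$ are zero. Property 3 gives $\partial_sF=0$ for $s>t$, so the response vanishes on those blocks. If $\partial_tF=0$, its block $t$ vanishes too. Otherwise $t^*=t$, and (11) lies in the required span. This completes the induction. In particular, every query in the first $T$ epochs has $x_T<1$, and so $\|\nabla f\|\ge\varepsilon$.

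**Step 5: epochs are long.** Call an epoch *short* if it has at most $(\ell+1)/(8p)$ calls. A short epoch requires one of two events.

- A position repeats among the first $\ell$ hits after the start of the epoch. Since $\ell\le d/16$, this has probability at most $\binom\ell2/(d(d-1))\le1/256$.
- There are $\ell+1$ hits within the first $(\ell+1)/(8p)$ calls. By Markov's inequality, this has probability at most $1/8$.

So each epoch is short with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, fewer than $T/2$ of the first $T$ epochs are short. On that event these epochs contain more than
$$\frac T2\cdot\frac{\ell+1}{8p}\ge\frac{TJ^2}{256p}=\frac{T\,d^{2/\alpha-1}}{256}\Big(\frac\sigma{120\varepsilon}\Big)^{\frac\alpha{\alpha-1}}$$
calls. ∎
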